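# Restart Schedules for Solvers with Monotone Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

The theory of restart schedules assumes independent runs, but many solvers keep what they have learned when they restart. We study *monotone* solvers, for which knowing more and running longer never hurt. With running time capped at $B$, we determine how closely one can approach, in the worst case, the best schedule for an ensemble of instances. A random schedule that ignores the ensemble is within a factor $\ln B+1$ of optimal. A learner that observes the running times of $Q$ trials, $3\le Q\le e^B$, has optimal ratio $\ln B-\ln\ln Q\pm O(\ln\ln B)$, and the same formula holds online. Even given a full description of the ensemble, no polynomial-time algorithm achieves $(1-\eta)\ln B$ for a fixed $\eta>0$, unless NP has randomized quasi-polynomial algorithms. The positive results need a hypothesis such as monotonicity: for a deterministic clause-learning solver with standard heuristics, every schedule is exponentially suboptimal on some formula.

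## Introduction

Two kinds of guarantee are known for restarting a Las Vegas algorithm. Luby, Sinclair, & Zuckerman (1993) showed that one universal schedule is within a logarithmic factor of optimal on every instance. Streeter, Golovin, & Smith (2007) showed that this factor can be avoided when the aim is to match the best single schedule for an ensemble. They compute a 4-approximation in polynomial time, and they learn a nearly optimal schedule from polynomially many runs, either in advance or online.

Both guarantees require independent runs. Streeter et al. point out that this excludes solvers that retain conflict clauses, and for that reason they experiment with an older solver. This paper asks which guarantees survive when a solver remembers its earlier runs.

We allow any memory that is *monotone*: a run that starts with more knowledge, or lasts longer, ends with at least as much knowledge. Examples include backtracking that prunes with a store of refuted assignments, and branch and bound that keeps its incumbent, provided the memory does not steer the branching. For this class the universal guarantee survives, while the guarantees for ensembles fail almost completely. The table gives ratios to the best schedule under a time bound $B$.

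| Setting | Independent runs (earlier work) | Monotone memory (this paper) |
|---|---|---|
| No information | $O(\log B)$ | at most $\ln B+1$ |
| Offline, polynomial time | at most 4 | $(1\pm o(1))\ln B$, if $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(n^{O(\log n)})$ |
| $Q$ black-box trials, $3\le Q\le e^B$ | $1+o(1)$ for some $Q=\mathrm{poly}(B)$ | $\ln B-\ln\ln Q\pm O(\ln\ln B)$ |
| $n$ black-box instances online, $3\le n\le e^B$ | $1+o(1)$ for some $n=\mathrm{poly}(B)$ | $\ln B-\ln\ln n\pm O(\ln\ln B)$ |

Thus halving the overhead of the universal schedule takes $\exp(B^{1/2\pm o(1)})$ trials in the worst case. The last two rows are unconditional, and random search attains them.

### Motivations

Suppose a solver must discover 100 easy facts, one per run, and can then finish in a single run of 100 steps. One hundred runs of length 1 followed by a run of length 100 solve the instance at time 200. The same runs in reverse order do not solve it.

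With independent runs, the probability of success depends only on the multiset of run lengths, called the *profile*. The shortest path formulation, rounding lemma and estimator of Streeter et al. all rest on this fact. With memory the order matters, and a schedule for an ensemble must interleave the orders that different instances need.

### Related Work

Scaman (2023) and Ashur & Har-Peled (2025) give further universal strategies for independent runs. Our harmonic schedule is a variant of the latter's rule of drawing cutoff $t$ with probability proportional to $1/t^2$. The same shape appears in the estimator of Streeter et al. In Ruan, Horvitz, & Kautz (2002), runs are dependent only through a shared unknown distribution. Streeter & Golovin (2008) treat schedules with diminishing returns, a property that the example above lacks.

Huang (2007) found that the schedule of Luby et al. works well with clause learning, and asked whether its theoretical guarantee is relevant there. Theorems 1 and 5 answer this positively for monotone memory and negatively for one standard solver design. Work in proof complexity (Pipatsrisawat & Darwiche 2011; Atserias, Fichte, & Thurley 2011; Li et al. 2020) addresses what restarts make possible, rather than how well a schedule can be chosen.

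Our offline bound is related to the shortest common supersequence problem. For that problem, Jiang & Li (1995) used a product construction to rule out ratio $\log^\delta n$ for some $\delta>0$, under a quasi-polynomial hardness assumption. Das & Sun (2025) reduce supersequences to a scheduling problem, in the same spirit as our Lemma 2. We also take products, but the sharp constant requires a different base instance and a stronger notion of soundness. Our code plays the role of the insertion-resilient codes of Guruswami, Haeupler, & Shahrasbi (2020), here over a growing alphabet. Codewords with geometric run lengths were used for deletion channels by Diggavi & Grossglauser (2006).

## Preliminaries

A schedule is a sequence $S=\langle t_1,t_2,\ldots\rangle$ of positive integer cutoffs. Let $T_S(x)$ be the time it takes to solve instance $x$. Following Streeter et al., its cost is $c_x(S)=\mathbb E[\min\{B,T_S(x)\}]$. An *ensemble* is a distribution over instances, and $c(S)$ is the mean of $c_x(S)$. We write $H_k=\sum_{j\le k}1/j$. Asymptotic statements assume that $B$ is sufficiently large.

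### Monotone instances

The solver's behavior on an instance is described by a finite partially ordered set of states. The greatest state $\top$ means "solved," and the initial state is not $\top$. A run that starts in state $K$ with seed $\omega$ is in state $F(K,t,\omega)$ after $t$ steps, where $F(K,0,\omega)=K$. A restart keeps the state and draws an independent seed. The instance is *monotone* if $F$ is nondecreasing in $K$ and in $t$. Independent runs are the case of two states.

For a richer example, let the seed determine an ordered search tree of partial assignments, through any randomized branching rule. The solver visits one node per step in depth-first order and stores the assignments it has refuted. It skips the subtree below any node that extends a stored assignment. The state is the set of all extensions of stored assignments, ordered by inclusion.

When this search reaches a node, its state is generated by the starting state and the subtrees wholly to the left of that node. A larger starting state therefore makes the run visit a subsequence of the same nodes. After $t$ steps that run is at least as far along and knows at least as much, so the instance is monotone. The same argument applies to branch and bound when the seed fixes the tree and its bounds and the state is the incumbent value.

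### Histories

The *history* $\mathrm{hist}_S(t)$ lists, in order, the lengths of the runs that $S$ performs in its first $t$ steps. The last run may be truncated. We write $u\preceq v$ if $v$ has a subsequence that is termwise at least $u$. For $\rho\ge1$, schedule $R$ *$\rho$-dominates* $S$ if $\mathrm{hist}_S(t)\preceq\mathrm{hist}_R(\lfloor\rho t\rfloor)$ for all $t\le B$.

**Lemma 1.** *If $R$ $\rho$-dominates $S$, then $c_x(R)\le\rho\,c_x(S)$ for every monotone instance $x$.*

*Proof.* Fix $t\le B$ and give matched runs the same seed. Unmatched runs of $R$ can only raise its state. By induction, after each matched pair the state of $R$ is at least that of $S$. Hence $\mathbb P[T_R\le\rho t]\ge\mathbb P[T_S\le t]$, and $\min\{B,T_R\}$ is stochastically at most $\rho\min\{B,T_S\}$. □

### Ladders

The *ladder* $h=\langle h_1,\ldots,h_k\rangle$ is the deterministic monotone instance with states $0<1<\cdots<k=\top$. A run started in state $i$ reaches state $i+1$ after $h_{i+1}$ steps and makes no further progress. So $S$ solves the ladder by time $t$ exactly when $h\preceq\mathrm{hist}_S(t)$.

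Our lower bounds use the next two lemmas, which are proved in Appendix A. In both, $0<\epsilon\le1/2$.

**Lemma 2.** *Let $e^{\epsilon q}\le\epsilon^2\tau$. Each word $w$ over $[q]$ can be assigned an explicit ladder $\lambda(w)$ so that:*

1. *The entries of $\lambda(w)$ sum to at most $(1+\epsilon)\tau|w|$, and $\lambda(w)\preceq\lambda(w')$ whenever $w$ is a subsequence of $w'$.*
2. *For each history $u$ of total length $t$, some word of length at most $(1+\epsilon)t/(\epsilon\tau)$ contains as a subsequence every $w$ with $\lambda(w)\preceq u$.*

A *sticky word* consists of $m$ independent blocks. Each block is a uniformly random letter of $[q]$, repeated a geometric number of times (at least once, with mean $1/\epsilon$). Its mean length is $d=m/\epsilon$.

**Lemma 3.** *A sticky word is longer than $(1+\epsilon)d$ with probability at most $1/(\epsilon^2m)$. It is a subsequence of any fixed word of length at most $(1-\epsilon)^2qd$ with probability at most $e^{-\epsilon^2m/2}$.*

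## Universal Schedules

A *harmonic schedule* draws each cutoff $r$ independently from $\{1,\ldots,B\}$, with $\mathbb P[r\ge j]=1/j$. Thus $\mathbb E[r]=H_B$.

**Theorem 1.** *Let $x$ be a monotone instance and $S$ any schedule.*

1. *A harmonic schedule $R$ satisfies $\mathbb E[c_x(R)]\le H_B\,c_x(S)$.*
2. *The schedule $\langle1,1,2,1,1,2,4,\ldots\rangle$ of Luby et al. has cost at most $4(\lceil\log_2B\rceil+1)\,c_x(S)$.*

*Proof.* (1) Let $\mathrm{hist}_S(B)=\langle t_1,\ldots,t_k\rangle$. While $R$ runs, we maintain a shadow execution of $S$, described by its next run $i$ and its state $K$. For a seed $\omega$, let $\sigma(\omega)$ be the first time at which $F(K,\cdot,\omega)=\top$, capped at $t_i$. Let $K'=F(K,\sigma,\omega)$. A run of $R$ with cutoff $r$ and seed $\omega$ is *accepted* if $r\ge\sigma(\omega)$, and the shadow then moves to $(i+1,K')$.

By monotonicity the true state is always at least the shadow state. The shadow stops when it reaches $\top$ or completes run $k$. By then $R$ has solved $x$ or used $B$ steps. By Wald's identity, $\mathbb E[c_x(R)]$ is at most $H_B$ times the expected number of runs until the shadow stops.

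Let $U(i,K)$ be that expected number starting from $(i,K)$, and let $V(i,K)$ be the expected remaining cost of $S$. Both vanish once the shadow stops. Otherwise
$$V(i,K)=\mathbb E[\sigma]+\mathbb E[V(i+1,K')],\qquad U(i,K)=\frac{1+\mathbb E[U(i+1,K')/\sigma]}{\mathbb E[1/\sigma]}.$$
Jensen's inequality gives $1/\mathbb E[1/\sigma]\le\mathbb E[\sigma]$. Whenever $K'\ne\top$ we have $1/\sigma=1/t_i\le\mathbb E[1/\sigma]$. Backward induction gives $U\le V$.

(2) Let $E_0=\langle1\rangle$ and $E_k=E_{k-1}E_{k-1}\langle2^k\rangle$. The schedule begins with $E_kE_k$, which takes time $(k+1)2^{k+1}$. We claim that every history of total length at most $2^k$ is $\preceq E_kE_k$.

This is the halving argument used for universal layered permutations (Albert et al. 2018). The case $k=0$ is clear. For $k\ge1$, split the history at a run such that the parts before and after it each have total at most $2^{k-1}$. Match that run to the last entry of the first $E_k$, and match the two parts by induction. Now take $k=\lceil\log_2t\rceil$ and apply Lemma 1. □

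## Offline Algorithms

In the offline problem we are given $B$ in unary and an explicit list of ladders, and we seek a schedule of least average cost. Theorem 1 achieves expected ratio $H_B$ without reading the list. Reading it does not improve the leading term.

**Theorem 2.** *Fix $\eta>0$. If a polynomial-time algorithm achieves ratio $(1-\eta)\ln B$ on ensembles of ladders for all large $B$, then $\mathrm{NP}\subseteq\mathrm{BPTIME}(n^{O(\log n)})$.*

The difficulty is that a schedule can mix universal work, which advances every instance, with much cheaper work aimed at particular instances. We must show that the cheap work saves almost none of the universal work. The following definitions account for the two separately.

A *supply* over an alphabet $\Sigma$ is a finite sequence of steps. Each step provides a nonnegative *targeted* amount $y_a$ for each $a\in\Sigma$ and a nonnegative *universal* amount $z$. For an interval $I$ of steps, $y_a(I)$ and $z(I)$ denote sums over $I$, and $y(I)=\sum_ay_a(I)$.

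An interval *carries* a word $s$ if it can be partitioned into consecutive intervals $I_1,\ldots,I_{|s|}$ with $y_{s_i}(I_i)+z(I_i)\ge1$. Define
$$\mathrm{gain}_L(s)=\max\sum_I\bigl(L-z(I)\bigr),$$
where the maximum is over collections, possibly empty, of disjoint intervals that each carry $s$. A list of words is *$(L,\alpha)$-resistant* if, for every supply, its average gain is at most $\alpha$ times the total targeted amount.

**Lemma 4.** *Given a 3CNF formula of size $n$ and $0<\delta\le1/100$, one can construct in time $n^{\mathrm{poly}(1/\delta)}$ a number $L$ and a list of words such that:*

- *if the formula is satisfiable, the words have a common supersequence of length at most $e^{7\delta}L$;*
- *otherwise, the list is $(L,16/17)$-resistant.*

The proof is in Appendix A. The constant $16/17$ does not depend on $\delta$, so products can drive it to zero while the supersequence stays short. For a letter $a$ and word $t$, let $(a,t)$ be the word $(a,t_1)(a,t_2)\cdots$. Let $s\otimes t=(s_1,t)(s_2,t)\cdots$. A product of common supersequences is a common supersequence of the products.

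**Lemma 5.** *If two lists are $(L,\alpha)$-resistant and $(L',\alpha')$-resistant, the list of all products $s\otimes t$ is $(LL',\alpha\alpha')$-resistant.*

*Proof.* Fix a supply and a word $t$ of the second list. Let $G_a(i)$ be $\mathrm{gain}_{L'}((a,t))$ within the first $i$ steps. Define a supply over the first alphabet whose step $i$ has $y'_a=(G_a(i)-G_a(i-1))/L'$ and $z'=z/L'$.

If $I=(i,j]$ carries $(a,t)$, then $G_a(j)\ge G_a(i)+L'-z(I)$. This says $y'_a(I)+z'(I)\ge1$. So an interval carrying $s\otimes t$ carries $s$ in the new supply, and $LL'-z(I)=L'(L-z'(I))$.

The average of $\mathrm{gain}_{LL'}(s\otimes t)$ over $s$ is therefore at most $\alpha\sum_aG_a(\mathrm{end})$. The average of $G_a(\mathrm{end})$ over $t$ is at most $\alpha'$ times the amount targeted at letters $(a,\cdot)$. Sum over $a$. □

Appendix A derives Theorem 2 by taking an $O(\log\log n)$-fold product, encoding its letters by sticky words, and applying Lemma 2.

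## Learning Restart Schedules

Now the ensemble is unknown and the solver is a black box. In one *trial*, the learner draws a new instance or reuses an old one, resets the solver to its initial state, and runs any schedule for as long as it likes. It sees only whether and when the instance is solved. After $Q$ trials it outputs a schedule $\hat S$.

The learner may be adaptive, randomized and computationally unbounded. It has *ratio* $\rho$ if $\mathbb E[c(\hat S)]\le\rho\min_Sc(S)$ for every ensemble of monotone instances. Throughout this section and the next, $\epsilon=1/\ln B$.

### Random search

A harmonic schedule occasionally does much better than Theorem 1 promises.

**Lemma 6.** *For every schedule $S$ and integer $1\le\theta\le B/2$, a harmonic schedule $(\ln\theta+O(1))$-dominates $S$ with probability at least $\exp(-O((B/\theta+\ln^2B)\ln B))$.*

*Proof.* Mark a run of $\mathrm{hist}_S(B)$ if it is longer than $\theta$, or if its time interval $(\text{start},\text{end}]$ contains a power $(1+\epsilon)^i$ with $i\ge0$. A *piece* is a marked run or a maximal group of consecutive unmarked runs. There are $O(B/\theta+\ln^2B)$ pieces. A group that starts at time $t_0$ ends by time $(1+\epsilon)t_0$.

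We reveal the cutoffs of the harmonic schedule $R$ piece by piece. For a marked run, we require the next cutoff to equal its length. This has probability at least $B^{-2}$.

For an unmarked run of length $t$, we wait for the first cutoff that is at least $t$, and require it to be less than $2\theta$. Put $u=t/(2\theta)\le1/2$. The requirement holds with probability $1-u\ge e^{-t/\theta}$. Given that it holds, the skipped cutoffs have expected total $t(H_t-1)$, and the matched cutoff has mean
$$\frac{t(H_{2\theta}-H_t)}{1-u}\le t(H_{2\theta}-H_t+1).$$
The inequality uses $H_{2\theta}-H_t\le\ln(1/u)\le(1-u)/u$.

A group of total length $s$ thus uses conditional expected time at most $sH_{2\theta}$. We also require it to use at most $(1+\epsilon)sH_{2\theta}$. By Markov's inequality this has conditional probability at least $\epsilon/(1+\epsilon)\ge B^{-2}$.

If there are $P$ pieces, all requirements hold with probability at least $B^{-2P}e^{-B/\theta}$. In that event, a piece that ends at time $t$ is matched by time $(1+\epsilon)H_{2\theta}t$. The same holds for times inside a marked run, and times inside a group lose one more factor $1+\epsilon$. Finally, $(1+\epsilon)^2H_{2\theta}=\ln\theta+O(1)$. □

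### A hard instance

A *timer* is an instance whose state counts the total steps performed, and which is solved when the count reaches $B$. We hide a ladder behind a timer.

**Lemma 7.** *For every $Q\ge3$ there are a number $\ell$ with $B/\ell\ge\ln(B/\ln Q)-O(\ln\ln B)$ and a random monotone instance such that:*

1. *with probability at least $1-\epsilon$, some schedule has cost at most $\ell$;*
2. *each fixed schedule solves the instance at time exactly $B$, except with probability at most $\epsilon/(Q+1)$.*

*Proof.* Let $m=\lceil4\epsilon^{-3}\ln Q\rceil$, $d=m/\epsilon$ and $X=\epsilon^3B/d$. Then $\ln X=\ln(B/\ln Q)-O(\ln\ln B)$. If $\ln X<1$, use the timer alone and $\ell=B$. Otherwise set
$$q=\lfloor\epsilon^{-1}\ln X\rfloor,\qquad \tau=\frac{(1+\epsilon)B}{(1-\epsilon)^2\epsilon qd},\qquad \ell=(1+\epsilon)^2\tau d.$$
Since $\epsilon q\le1/\epsilon$, we have $\epsilon^2\tau\ge X\ge e^{\epsilon q}$, so Lemma 2 applies. Also $B/\ell=(1-O(\epsilon))\epsilon q\ge\ln X-O(1)$.

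Draw a sticky word $w$ with $m$ blocks. The instance runs $\lambda(w)$ and a timer together, and is solved when either is. It is monotone under the product order.

Part 1 follows from Lemma 2(1) and the length bound in Lemma 3. For part 2, Lemma 2(2) turns $\mathrm{hist}_S(B)$ into a word of length at most $(1-\epsilon)^2qd$. So the ladder is finished by time $B$ with probability at most $e^{-\epsilon^2m/2}\le Q^{-2/\epsilon}\le\epsilon/(Q+1)$. □

### The optimal ratio

**Theorem 3.** *For $3\le Q\le e^B$, the optimal ratio of a learner that makes $Q$ trials on an ensemble of monotone instances is*
$$\ln B-\ln\ln Q\pm O(\ln\ln B).$$

*Proof.* For the upper bound, let $C$ be a large constant. If $\ln Q<C\ln^3B$, output a harmonic schedule and use Theorem 1. Otherwise draw $N=\lfloor\sqrt Q\rfloor$ harmonic schedules, try each on $N$ new instances, and output the one with the least average cost.

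Take $\theta=\lceil CB\ln B/\ln Q\rceil$ in Lemma 6. Each candidate $(\ln\theta+O(1))$-dominates an optimal schedule with probability at least $Q^{-1/4}$. So some candidate does, except with probability at most $1/B$. By Hoeffding's bound, the expected largest estimation error is at most $B\sqrt{\ln(2N)/(2N)}\le1$. All costs lie in $[1,B]$, so Lemma 1 gives ratio $\ln\theta+O(1)$.

For the lower bound, concentrate the ensemble on the instance of Lemma 7. Fix the learner's random bits and run it against the timer alone. This determines $Q$ trial schedules and one output schedule. With probability at least $1-\epsilon$, all of them take time exactly $B$ on the true instance as well. The learner then behaves identically, and its output costs $B$. Averaging over the instances whose optimum is at most $\ell$ gives $\rho\ell\ge(1-2\epsilon)B$. □

## Online Strategies

In the online setting, a sequence of $n$ monotone instances is fixed in advance and presented one at a time, with $n$ known. On each instance the strategy performs trials, at least until the instance is solved or one trial lasts $B$ steps. It pays for all the time it uses. Its ratio is the worst-case quotient of its expected total time by $\min_S\sum_ic_{x_i}(S)$.

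**Theorem 4.** *For $3\le n\le e^B$, the optimal online ratio for monotone instances is $\ln B-\ln\ln n\pm O(\ln\ln B)$.*

*Proof.* If $\ln n<C\ln^3B$, use harmonic schedules. Otherwise draw $N=\lfloor\sqrt n\rfloor$ of them. As in Theorem 3, the best of them has the claimed ratio in expectation. Choose among them with Exp3, whose expected total regret for losses in $[0,B]$ is $O(B\sqrt{nN\ln N})$ (Auer et al. 2002). This is at most $n$, and the optimum is at least $n$.

For the lower bound, present $n$ copies of the instance of Lemma 7 with $Q=nB$. Against the timer alone, every round costs at least $B$, and the first $nB$ steps involve at most $Q$ trials. With probability at least $1-\epsilon$ the true execution agrees on these steps, and so costs at least $nB$. Again $\rho\ell\ge(1-2\epsilon)B$. □

## Clause Learning

Memory that steers the search need not be monotone. Consider the following deterministic solver in the style of MiniSat (Eén & Sörensson 2003).

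- It performs unit propagation, learns first-UIP clauses, and backjumps to the asserting level.
- It decides the unassigned variable of highest activity, breaking ties by index. As in VSIDS, a variable has activity zero until it occurs in a clause used in conflict analysis, and positive activity afterwards.
- A decided variable takes its most recent value, initially false (Pipatsrisawat & Darwiche 2007).

Time is counted in conflicts and is not capped. A restart that falls due is performed before the next decision. It keeps clauses, activities and saved values. The *pattern* of a schedule is the bit string whose $i$th bit says whether a restart follows the $i$th conflict.

**Theorem 5.** *From a CNF formula $\varphi$ on $n$ variables one can construct in polynomial time an unsatisfiable formula with the following property. If the first $n$ bits of the pattern satisfy $\varphi$, this solver finishes in $n+2$ conflicts. Otherwise it needs $2^{\Omega(n)}$ conflicts.*

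The proof is in Appendix A. Given any randomized schedule, let $\varphi$ accept only its least likely $n$-bit pattern. The schedule is then exponentially suboptimal with probability at least $1-2^{-n}$. Moreover, unless P = NP, no polynomial-time rule for choosing this solver's restarts is always within a polynomial factor of optimal, since its pattern would satisfy any satisfiable 3CNF formula $\varphi$.

## Conclusions

For solvers with monotone memory, universal schedules keep their logarithmic guarantee. In the worst case, neither polynomial training nor, under a complexity assumption, polynomial computation improves the leading term $\ln B$. Theorems 3 and 4 give the value of further training up to an additive $O(\ln\ln B)$.

Our lower bounds in Theorems 2–4 use abstract monotone instances, so a particular solver may be easier to tune. We have not shown that Theorem 2 follows from P ≠ NP alone. Theorem 5 does not cover solvers that make random decisions.

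## Appendix A: Proofs

### Proof of Lemma 2

Let $a_1=1$ and $a_{j+1}=\lceil(1+\epsilon)a_j\rceil$. By induction $a_j\le((1+\epsilon)^j-1)/\epsilon$, which is at most $\epsilon\tau$ for $j\le q$. Form $\lambda(w)$ by replacing each letter $j$ with $n_j=\lceil\tau/a_j\rceil$ entries equal to $a_j$. Part 1 is immediate.

For part 2, scan the runs of $u$. Write the letter $j$ whenever the number of runs seen with length at least $a_j$ reaches a multiple of $n_j$. If $\lambda(w)\preceq u$, successive letters of $w$ occupy disjoint stretches of $u$. The stretch of a letter $j$ raises its count by at least $n_j$, so $j$ is written there. Hence $w$ is a subsequence of the written word. The length of that word is at most
$$\sum_i\sum_{j:\,a_j\le u_i}\frac{a_j}{\tau}\le\sum_i\frac{(1+\epsilon)u_i}{\epsilon\tau}.\qquad\square$$

### Proof of Lemma 3

Each block length has variance at most $\epsilon^{-2}$, so the first claim is Chebyshev's inequality.

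For the second, extend the fixed word so that every letter occurs infinitely often, and embed the sticky word greedily. Let $X_i$ be the number of positions that block $i$ consumes, and condition on the earlier blocks. If the next $x$ positions contain $x_j$ copies of letter $j$, convexity gives
$$\mathbb P[X_i>x]=\frac1q\sum_j(1-\epsilon)^{x_j}\ge(1-\epsilon)^{x/q}\ge e^{-x/\mu},\qquad \mu=\frac{q(1-\epsilon)}{\epsilon}.$$
So $\sum_iX_i$ stochastically dominates a sum of $m$ independent exponentials of mean $\mu$. By Chernoff's bound, that sum is at most $(1-\epsilon)m\mu=(1-\epsilon)^2qd$ with probability at most $((1-\epsilon)e^\epsilon)^m\le e^{-\epsilon^2m/2}$. □

### Shifted sets

Lemma 4 rests on the hardness of shifting many sequences of sets into one sparse sequence.

**Lemma 8.** *Given a 3CNF formula of size $n$ and $0<\delta\le1/100$, one can construct in time $n^{\mathrm{poly}(1/\delta)}$ integers $N\ge20/\delta$ and $M$, and a list of sequences $(P_1,\ldots,P_M)$ of subsets of $[N]$, such that:*

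1. *If the formula is satisfiable, there are sets $A_1,\ldots,A_{M'}$ of size at most $\delta N$, with $M'\le(1+\delta)M$, such that each listed sequence has a shift $j$ with $P_i\subseteq A_{i+j}$ for all $i$.*
2. *Otherwise, for every $D\subseteq[N]$ with $|D|\ge\delta N/5$, at least half of the listed sequences have $P_i\cap D\ne\emptyset$ for all $i$.*

*Proof.* We use the hardness of label cover (Arora et al. 1998; Raz 1998; see Feige 1998 for regularity). For $0<\gamma<1/2$, the formula can be converted in time $n^{O(\log(1/\gamma))}$ into a biregular bipartite graph, with $\mathrm{poly}(1/\gamma)$ labels per vertex and a nonempty set of allowed label pairs on each edge. If the formula is satisfiable, some labeling satisfies every edge. Otherwise no labeling satisfies more than a $\gamma$ fraction of the edges.

Copy each vertex as many times as there are vertices on the other side, and join all copies of adjacent vertices. The graph becomes regular. Choosing a random copy of each vertex shows that the best satisfiable fraction is unchanged.

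Let $\nu$ be the number of vertices. An *atom* is a vertex together with a label. List the allowed pairs of atoms on each edge, with repetition, so that each edge has the same number $r$ of pairs. Set
$$\mu=\delta/5,\qquad C=200/\delta^3,\qquad\gamma=1/(2048C^2).$$
Let $p$ be the power of 2 in $(\delta/(2\nu),\delta/\nu]$, and set
$$Z=\frac{r4^{r+1}}{\mu^2p^r},\qquad\Delta=\lceil4r^2Z^2\rceil,\qquad M=\lceil\Delta/\delta\rceil,\qquad M'=M+\Delta.$$

*Construction.* For each *round* $t\in[M']$ and atom $x$, take a bit $\xi_{t,x}$ of mean $p$, with the bits $2r$-wise independent. They are obtained by evaluating a random polynomial of degree less than $2r$ over a large enough field of characteristic 2. This gives a uniform sample space $[N]$ with $p^{-2}\le N\le(\nu/\delta)^{O(r^2)}$. We identify events with subsets of $[N]$.

List one sequence for each edge and each $(j_1,\ldots,j_r)\in[\Delta]^r$. Its set $P_i$ is the event that, for every $a\in[r]$, some atom $x$ of the edge's $a$th pair has $\xi_{i+j_a,x}=1$.

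*Satisfiable case.* Fix a satisfying labeling. Let $A_t$ be the event that $\xi_{t,x}=1$ for one of its $\nu$ atoms. This has probability at most $\nu p\le\delta$. If the labeling uses an edge's $a$th pair, then $P_i\subseteq A_{i+j_a}$ for all $i$.

*Unsatisfiable case.* Let $f$ be the indicator of $D$, so $\mathbb E f\ge\mu$. For a set $S$ of at most $r$ bits, put
$$\chi_S=\prod_{\xi\in S}\frac{\xi-p}{\sqrt{p(1-p)}},\qquad\hat f(S)=\mathbb E[f\chi_S].$$
The $\chi_S$ are orthonormal, so $\sum_S\hat f(S)^2\le1$. Let $\kappa=\sqrt{(1-p)/p}$. Since $\xi/p=1+\kappa\chi_{\{\xi\}}$, every set $T$ of $r$ bits satisfies
$$\mathbb E[f\mid\text{all bits of }T\text{ equal }1]=\sum_{S\subseteq T}\kappa^{|S|}\hat f(S).\tag{1}$$

Call a nonempty set $S$ *heavy* if $\kappa^{|S|}|\hat f(S)|>\mu2^{-r-1}$. There are at most $Z/r$ heavy sets. Their bits belong to at most $Z$ rounds, which we also call heavy. For at least $3/4$ of the vectors $(j_a)$, no difference $j_a-j_{a'}$ with $a\ne a'$ is zero or a difference of heavy rounds. For such a vector and every $i$, the rounds $i+j_a$ are distinct and at most one of them is heavy.

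Let $X$ be the set of atoms $x$ with $\kappa\hat f(\{\xi_{t,x}\})\le-\mu/2$ for some $t$. Then $|X|\le4/(p\mu^2)\le C\nu$. Call an edge *covered* if one of its pairs lies in $X$. By regularity, vertices with more than $16C$ atoms in $X$ meet at most $1/8$ of the edges. Give every other vertex a random label from its atoms in $X$, if it has any. This satisfies each remaining covered edge with probability at least $(16C)^{-2}$. So the covered fraction is at most $1/8+256C^2\gamma=1/4$.

At least half of the sequences therefore have an uncovered edge and a vector as above. For such a sequence, choose an atom $x_a\notin X$ from the $a$th pair, for each $a$. Fix $i$ and apply (1) to $T=\{\xi_{i+j_a,x_a}:a\in[r]\}$. The empty set contributes at least $\mu$. At most one subset of $T$ is heavy, and it is a singleton contributing more than $-\mu/2$. The other terms total less than $\mu/2$ in absolute value. So (1) is positive. The conditioning event is contained in $P_i$, and hence $P_i$ meets $D$. □

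### Proof of Lemma 4

For $P\subseteq[N]$, let $\mathrm{lap}(P)$ be the word $1\,2\cdots N$ with four copies of a new letter inserted after each element of $P$. For each sequence of Lemma 8, take the word $\mathrm{lap}(P_1)\cdots\mathrm{lap}(P_M)$. Set $L=(1-\delta)MN$.

In the satisfiable case, $\mathrm{lap}(A_1)\cdots\mathrm{lap}(A_{M'})$ is a common supersequence. Its length is at most $(1+\delta)(1+4\delta)MN\le e^{7\delta}L$.

In the unsatisfiable case, fix a supply with total targeted amount $Y$. Choose intervals attaining $\mathrm{gain}_{(1-\delta)N}(\mathrm{lap}(\emptyset))$, and call them *reference intervals*. By optimality each reference interval $J$ has $g(J):=N-z(J)\ge\delta N$. Let $G=\sum_Jg(J)$. An interval carrying a listed word $s$ splits into $M$ intervals carrying $\mathrm{lap}(\emptyset)$, so
$$\mathrm{gain}_L(s)\le G.\tag{2}$$

*Tight intervals.* Partition a reference interval $J$ into intervals $J_1,\ldots,J_N$ witnessing that it carries $\mathrm{lap}(\emptyset)$. Put
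$$h_u=\min\{1,y_u(J_u)\},\qquad w_u=y(J_u)+z(J_u)-1\ge0.$$
Write $h[u,v]$ and $w[u,v]$ for sums over ranges, and $h,w$ for the totals. Then $g(J)\le h\le N$ and $w=y(J)-g(J)$.

Call $J$ *tight* if $w\le h/8$. The other reference intervals have $g(J)<8w$, and the values of $w$ sum to at most $Y-G$. Hence
$$\sum_{J\text{ tight}}g(J)\ge G-8(Y-G).\tag{3}$$

Fix a tight $J$. Let $A$ be the union of all ranges $[u,v]$ with $w[u,v]\ge h[u,v]$. A minimal subcover uses each point at most twice, so $\sum_{u\in A}h_u\le2w\le h/4$. Let
$$D=\{e\notin A:\ h[1,e]\ge h/4\text{ and }h[e+1,N]\ge h/4\}.$$
Since $h\ge\delta N\ge20$,
$$|D|\ge\sum_{e\in D}h_e\ge h/4-1\ge\delta N/5.$$
The set $D$ does not depend on any listed word. By Lemma 8, for at least half of the words, the set $P$ of every lap meets $D$.

*Unused supply.* For each word $s$, fix intervals attaining its gain, together with their partitions into *letter intervals*. A letter interval $I$ for letter $a$ *uses* the targeted amount $y_a(I)$. Since $L\le|s|$, the gain is at most the total amount used. Say that $s$ *touches* $u$ if one of its letter intervals for $u$ meets $J_u$. If $u$ is untouched, the amount $y_u(J_u)\ge h_u$ is unused.

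Suppose two distinct letter intervals touch $u$ and $v$, where $u\le v$. All letter intervals between them lie inside $J_u\cup\cdots\cup J_v$. The total supply there is $v-u+1+w[u,v]$, and each letter interval needs at least 1 of it.

If the two belonged to different laps, at least $N-u+v-1$ letter intervals would lie between them. This would force $w\ge N-2$, contradicting tightness. So all touches come from a single lap, say $\mathrm{lap}(P)$.

Now let $u<v$ be consecutive touched letters, and suppose some $e\in P$ has $u\le e<v$. At least $v-u+3$ letter intervals lie between the two touches, so
$$v-u+3\le v-u+1+w[u,v]-h[u+1,v-1].$$
Thus $w[u,v]\ge h[u,v]$, and $e\in A$.

Consequently, if $e\in P\cap D$, the touched letters are either all at most $e$ or all greater than $e$. In both cases, and also if nothing is touched, an amount at least $h/4\ge g(J)/4$ in $J$ is unused. This holds for at least half of the words. By (3), the average gain is at most
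$$Y-\tfrac18(9G-8Y)=2Y-\tfrac98G.$$
Adding $8/17$ of this bound to $9/17$ of the bound (2) gives $16Y/17$. □

### Proof of Theorem 2

Let $\epsilon$ be a sufficiently small constant, depending on $\eta$. Given a 3CNF formula of large size $n$, set
$$q=\lceil\ln^2n\rceil,\qquad\Lambda=\lceil8\epsilon^{-3}q\ln q\rceil,\qquad k=\lceil17\ln(\Lambda q/\epsilon^3)\rceil,\qquad\delta=\frac{\epsilon}{100k}.$$
Take the $k$-fold product of the list from Lemma 4. Let $\Sigma$ be its alphabet, and let $L$ now denote the $k$th power of the number in that lemma. Since $k=O(\ln\ln n)$, the size of the list, $|\Sigma|$ and $L$ are all at most $n^{\mathrm{poly}(\ln\ln n)}=e^{o(q)}$.

If the formula is satisfiable, the list has a common supersequence of length at most $(1+\epsilon)L$. Otherwise, by Lemma 5, it is $(L,\alpha)$-resistant with $\alpha=\epsilon^3/(\Lambda q)$.

*The code.* Let $m=\lceil4\epsilon^{-2}\ln(2|\Sigma|)\rceil$, $d=m/\epsilon$ and $D=\lfloor(1-\epsilon)^2qd\rfloor$. For each $a\in\Sigma$, independently draw a sticky word $\mathrm{code}(a)$ with $m$ blocks, conditioned on having length at most $(1+\epsilon)d$. The condition holds with probability at least $1/2$.

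By Lemma 3, a fixed word of length $D$ contains the codewords of $\Lambda$ or more letters as subsequences with probability at most
$$\bigl(2|\Sigma|e^{-\epsilon^2m/2}\bigr)^\Lambda\le e^{-\Lambda\epsilon^2m/4}\le q^{-2qd}.$$
There are at most $q^{qd}$ such words. So with probability $1-o(1)$ none of them does, and we assume this from now on.

*The ensemble.* Let $\tau=\lceil e^{\epsilon q}/\epsilon^2\rceil$. The ensemble consists of the ladders $\lambda(\mathrm{code}(s))$ for $s$ in the list, where $s$ is encoded letter by letter. The time bound is
$$B=\left\lfloor\frac{1-4\epsilon}{1+\epsilon}\,\epsilon q\,\tau dL\right\rfloor.$$
The input has size $n^{O(\log n)}$, and $\ln B=(1+o(1))\epsilon q$. If the formula is satisfiable, encoding the common supersequence gives a schedule of cost at most $(1+\epsilon)^3\tau dL$.

*Unsatisfiable case.* Fix a schedule. By Lemma 2(2), some word $W$ of length at most $(1-4\epsilon)qdL$ contains $\mathrm{code}(s)$ for every $s$ whose ladder is solved by time $B$.

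Define a supply whose steps are the positions of $W$. Each position has $z=1/(D-m)$. At each position $x$ divisible by $m$, put $y_a=1$ for every $a$ whose codeword is a subsequence of the window of positions $x-m+1,\ldots,x-m+D$, truncated at the end of $W$. All other targeted amounts are zero.

Any interval $I$ of positions containing $\mathrm{code}(a)$ has $y_a(I)+z(I)\ge1$. This is clear if $|I|\ge D-m$. Otherwise, since codewords have length at least $m$, the first $m$ positions of $I$ include a multiple of $m$, and the window of that position contains $I$.

Since $D-m\ge(1-3\epsilon)qd$, the total universal amount is at most $(1-\epsilon)L$. The total targeted amount is at most $\Lambda|W|/m\le\Lambda qL/\epsilon$. Each solved word is carried by the whole supply, so its gain is at least $\epsilon L$. The average gain is at most $\alpha\Lambda qL/\epsilon=\epsilon^2L$. Hence at most an $\epsilon$ fraction of the ladders are solved, and the schedule costs at least $(1-\epsilon)B$.

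The two cases differ by a factor $(1-O(\epsilon))\epsilon q$, which exceeds $(1-\eta)\ln B$. Evaluating the schedule returned by the approximation algorithm therefore decides satisfiability, with bounded error, in time $n^{O(\log n)}$. □

### Proof of Theorem 5

For each variable $x$ of $\varphi$, create a gadget on variables $x,u,b,d,d',c$, indexed in that order, with clauses
$$(b\vee\neg d),\quad(b\vee\neg d'),\quad(u\vee b\vee d\vee d'\vee c),\quad(u\vee b\vee d\vee d'\vee\neg c),\quad(x\vee\neg b\vee d\vee d').$$
For each literal $l$ of the $k$th clause of $\varphi$, add $(\neg l\vee o_k)$. Add the clause $(g\vee e\vee\bigvee_k\neg o_k)$ and all four binary clauses on $e,e'$. Finally add the pigeonhole formula with $n$ holes, on new variables. Index the gadgets first, then $g$, then the pigeonhole variables, and last the $o_k$, $e$ and $e'$.

Until $e$ is assigned, no $o_k$ is false, so the added clauses never force a gadget variable. On reaching a new gadget, the solver decides $x=0$, $u=0$ and $b=0$. It propagates $d=d'=0$ and finds a conflict on $c$. It learns $(u\vee b)$, backjumps to the level of $u$, and sets $b=1$, which propagates nothing further. Now $u,b,d,d',c$ have positive activity and $x$ does not. There are two cases.

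- *No restart follows.* Then $x=0$ remains. The solver decides one of $d,d'$ to be false and propagates the other to true.
- *A restart follows.* Then $u,b,d,d',c$ receive their saved values before $x$ can be decided. These include $b=1$ and $d=d'=0$, which force $x=1$.

In both cases the gadget is completed without another conflict. Its saved values then satisfy its clauses, including the learned one, so all later decisions and propagations reproduce those values. When $g$ is first decided false, there have been $n$ conflicts, and the variables of $\varphi$ spell out the pattern.

If the pattern satisfies $\varphi$, every $o_k$ is true and $e$ is propagated. The resulting conflict yields the unit clause $\neg e$, and a conflict at level zero follows. The total is $n+2$ conflicts.

Otherwise some $o_k$ is never propagated. The variables $o_k,e,e'$ are never decided, because they have zero activity and come after the pigeonhole variables, which cannot all be assigned without a conflict. So $e$ and $e'$ stay unassigned, and every further conflict involves only the pigeonhole formula and clauses learned from it. The solver must therefore produce a resolution refutation of that formula, using polynomially many resolution steps per conflict. Every such refutation has size $2^{\Omega(n)}$ (Haken 1985). □
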